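# Consistency of k-Means by Lower Riemann Sums

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pollard's consistency theorem asserts that optimal k-means centers computed from a stationary, ergodic sequence in $\mathbb{R}^d$ converge almost surely, provided the marginal distribution has a finite second moment and a unique optimal set of centers. A short proof is given, in which the empirical distortion is bounded below by a finite sum over cubes. It uses only the ergodic theorem, the Bolzano–Weierstrass theorem, and monotone convergence.**

## I. Introduction

A QUANTIZER fitted to a long training sequence ought to resemble the best quantizer for the source. Pollard proved that it does, for independent observations in [7] and for ergodic ones in [8]. Two things stand in the way of a direct appeal to the ergodic theorem: the fitted centers depend on the data, and some of them might run off to infinity. In this paper I show that one lower Riemann sum overcomes both.

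For subsets $S$ and $T$ of $\mathbb{R}^d$, put
$$\rho(S,T)=\inf\{|x-y| : x\in S,\ y\in T\},$$
with $\rho(S,\emptyset)=\infty$ and with points treated as singletons. As in [8], $Pf$ denotes the integral of $f$ with respect to a probability measure $P$, and $PC$ the probability of a set $C$. The distortion of a finite set $B$ of centers is
$$W(B;P)=P\rho(x,B)^2 .$$
If $P|x|^2<\infty$, this is finite unless $B$ is empty. The k-means problem is to minimize it over sets of $k$ centers. An extra center never increases the distortion, so a solution is also optimal among sets of at most $k$ centers.

The empirical measure $P_n^\omega$ gives weight $1/n$ to each of the observations $\xi_1(\omega),\dots,\xi_n(\omega)$. All I need to know about it is Birkhoff's ergodic theorem: if $\{\xi_i\}$ is stationary and ergodic with marginal distribution $P$, and $P|f|<\infty$, then $P_n^\omega f\to Pf$ almost surely.

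*1 Consistency Theorem (Pollard [8]):* Let the observations be stationary and ergodic, with a marginal distribution $P$ on $\mathbb{R}^d$ such that $P|x|^2<\infty$. Suppose that exactly one set of $k$ centers, $A=\{a_1,\dots,a_k\}$, minimizes $W(\cdot\,;P)$. For each $n$ and $\omega$ choose any set $A_n^\omega$ of $k$ centers minimizing $W(\cdot\,;P_n^\omega)$. Then, for almost every $\omega$, the members of $A_n^\omega$ can be labeled $a_{n1}^\omega,\dots,a_{nk}^\omega$ so that $a_{ni}^\omega\to a_i$ for every $i$.

Section II contains the whole proof. Its outline, which is to extract a limit of the centers and show that the limit is optimal, is a familiar one; the closest earlier work I know is that of Cuesta and Matrán [1]. The simplification lies in the passage to the limit, which here takes place in a finite sum. Section III compares this with earlier proofs. Section IV states what the same argument gives without uniqueness, with proofs in Section V.

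## II. Consistency from Lower Sums

The idea can be seen in the example used in [8]. For the uniform distribution on $[0,1]$ the best two centers are $1/4$ and $3/4$, with distortion $1/48$. Could the empirical centers both approach $1/2$, or could one approach $1/2$ while the other escapes? In either case the intervals $[0,1/4)$ and $[3/4,1)$ would, in the limit, hold half the data and lie at distance $1/4$ from the nearest center. They alone would contribute at least $1/32$ to the distortion, which is too much. Every wrong limit can be excluded like this, by counting the observations in finitely many cubes.

A *dyadic cube* is a set $2^{-m}(z+[0,1)^d)$, with $m$ a positive integer and $z\in\mathbb{Z}^d$. There are countably many of them.

*Proof of 1 Consistency Theorem:* An optimal set of fewer than $k$ points could be completed to an optimal set of $k$ points in infinitely many ways. Uniqueness therefore implies that the $a_i$ are distinct, and that $W(B;P)>W(A;P)$ for every set $B\ne A$ of at most $k$ points.

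By the ergodic theorem, for almost every $\omega$,
$$W(A;P_n^\omega)\to W(A;P)\quad\text{and}\quad P_n^\omega C\to PC\ \text{ for every dyadic cube } C. \tag{1}$$
Fix such an $\omega$ and drop it from the notation. It suffices to show that $\rho(a,A_n)\to0$ for each $a$ in $A$. For then the points of $A_n$ nearest to $a_1,\dots,a_k$ are eventually distinct, so they exhaust $A_n$ and supply the labeling.

Suppose instead that $\rho(a,A_n)\ge\epsilon>0$ along a subsequence, for some $a$ in $A$. List each $A_n$ in any order. Thin the subsequence until each of the $k$ centers either converges or tends to infinity in norm, and let $B$ be the set of finite limits, possibly empty. Then $B$ has at most $k$ points and omits $a$, so $W(B;P)>W(A;P)$.

Let $\mathcal{C}_m$ be the finite family of dyadic cubes of side $2^{-m}$ that lie in $[-m,m)^d$ and have positive $P$ measure. Consider the step function equal to $\rho(C,B)^2$ on each $C$ in $\mathcal{C}_m$, and to zero elsewhere. The dyadic cubes containing a point $x$ are nested and shrink to $x$. Hence, as $m$ grows, these functions increase to $\rho(x,B)^2$ at every $x$ outside the countably many null cubes. By monotone convergence there is an $m$ for which
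$$\sum_{C\in\mathcal{C}_m}\rho(C,B)^2\,PC>W(A;P). \tag{2}$$

On the other hand, because $A_n$ is optimal for $P_n$ and the cubes in $\mathcal{C}_m$ are disjoint,
$$\sum_{C\in\mathcal{C}_m}\rho(C,A_n)^2\,P_nC\;\le\; W(A_n;P_n)\;\le\; W(A;P_n). \tag{3}$$
Let $n$ tend to infinity along the subsequence. The function $y\mapsto\rho(C,y)$ is continuous and tends to infinity with $|y|$, so $\rho(C,A_n)\to\rho(C,B)$ in $[0,\infty]$. By (1), $P_nC\to PC>0$. Thus the finite sum in (3) tends to the sum in (2), while the last member of (3) tends to $W(A;P)$. This contradicts (2). □

Notice that the $A_n^\omega$ need not be chosen measurably. The square plays no special role either. The proof is unchanged if $\rho^2$ is replaced by $\phi(\rho)$, for a continuous, nondecreasing, unbounded $\phi:[0,\infty)\to[0,\infty)$ with $\phi(\infty)=\infty$, provided the population criterion has a unique minimizer and a finite minimum.

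## III. What the Lower Sums Replace

The proof in [7] has two stages. A comparison between $k$ and $k-1$ centers confines the empirical centers to a fixed ball, and a uniform strong law is then proved on that ball. In [8] the uniform law gives way to convergence of $P_n^\omega$ in the quadratic Vasershtein metric, established through weak convergence and the Skorohod representation. The confinement argument survives there as Lemma 8. Related treatments through continuity in the measure appear in [3], [4], and [6]. Thorpe, Theil, Johansen, and Cade [10] use $\Gamma$-convergence, with Fatou's lemma for weakly converging measures [2] and a separate proof of boundedness. Several of these works address more general settings than mine.

Section II needs no uniform law, no metric on measures, and no confinement. A center that escapes just ceases to affect the finitely many distances in (3). The device of letting centers escape is not mine: Sabin and Gray [9], for example, admit codewords at infinity. It leads to the two shortest alternatives I know.

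The first follows the method of Cuesta and Matrán [1]. One proves that $P_n^\omega$ converges weakly to $P$ almost surely, by Varadarajan's argument [11]. For each such $\omega$ one invokes the Skorohod representation to obtain almost surely convergent random vectors on a second probability space. Fatou's lemma is then applied along a subsequence of centers. This is brief only because weak convergence and the representation theorem (or, in its place, the lemma of [2]) are quoted. Inequality (3) removes both. It takes the cube frequencies straight from the ergodic theorem, and no limit is ever taken under an integral whose measure is changing.

The second applies Wald's argument [12] on a compactified space of centers, in the manner of Kiefer and Wolfowitz [5]. For each nonoptimal configuration one takes the infimum of the loss over a neighborhood, shrinks the neighborhood by monotone convergence, extracts a finite cover of the configurations away from the optimum, and applies the ergodic theorem to the resulting lower envelopes. My use of monotone convergence is akin to Wald's. But I take the infimum over the observation instead of over the centers. The cubes can then be fixed in advance, and the neighborhoods of configurations, their envelopes, and the covering all disappear.

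Approximation from below by step functions is of course classical. What I offer is the observation that it does all the work of these tools in the consistency theorem.

## IV. Further Results Without Uniqueness

Pollard [8] also treats distributions with several optimal sets. The lower sums recover convergence of the centers in that case too. From here on, assume that $P|x|^2<\infty$ and that the support of $P$ contains at least $k$ points. Write $w$ for the infimum of $W(\cdot\,;P)$ over sets of at most $k$ points.

*2 Theorem:* Let $P_n$ be probability measures and $A_n=\{a_{n1},\dots,a_{nk}\}$ sets of centers such that

a) for some fixed $t$ in $\mathbb{R}^d$, $P_n(t+C)\to P(t+C)$ for every dyadic cube $C$;

b) $\limsup W(A_n;P_n)\le w$.

Then the sequence $(a_{n1},\dots,a_{nk})$ is bounded, and each of its limit points consists of $k$ distinct centers that are optimal for $P$.

Existence of an optimal set is part of the conclusion. To state the two cases covered in [8], write $\Delta(P,Q)$ for the infimum of the $L^2$ distance between random vectors with distributions $P$ and $Q$.

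*3 Corollary:* Let $A_n$ minimize $W(\cdot\,;P_n)$. The conclusion of 2 Theorem holds almost surely if the $P_n$ are the empirical measures of a stationary, ergodic sequence with marginal $P$. It also holds whenever $\Delta(P_n,P)\to0$.

The second assertion is [8, Theorem 9], expressed in terms of centers as in [6].

## V. Proofs of the Results of Section IV

*Proof of 2 Theorem:* Translate so that $t=0$. Given any subsequence, thin it and form the set $B$ of finite limits as in Section II. If $W(B;P)>w$, then (2) holds for some $m$ with $w$ on its right-hand side. Passing to the limit in the first inequality of (3) then contradicts b). So $B$ is optimal, and in particular nonempty.

If $B$ had fewer than $k$ points, it would omit some point $z$ of the support. Adding $z$ to $B$ would strictly reduce $\rho(x,B)$ on the open ball of radius $\rho(z,B)/2$ about $z$. This ball has positive probability, so the distortion would fall below $w$. Hence $B$ has $k$ points, and no center escapes. Every subsequence therefore has a further subsequence converging to $k$ distinct optimal centers, which gives both assertions. □

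*Proof of 3 Corollary:* Choose sets $F_j$ of $k$ centers with $W(F_j;P)\to w$. Since $W(A_n;P_n)\le W(F_j;P_n)$, condition b) holds as soon as
$$W(F_j;P_n)\to W(F_j;P)\quad\text{for each } j. \tag{4}$$
For empirical measures, the ergodic theorem gives both a) and (4) almost surely.

Suppose $\Delta(P_n,P)\to0$. Because $|\rho(x,F_j)-\rho(y,F_j)|\le|x-y|$, the triangle inequality in $L^2$ gives
$$\bigl|W(F_j;P_n)^{1/2}-W(F_j;P)^{1/2}\bigr|\le\Delta(P_n,P),$$
and hence (4). Integrals of bounded Lipschitz functions converge for the same reason, so $P_n$ converges weakly to $P$. Each coordinate has at most countably many atoms under $P$, so $t$ can be chosen to give every cube $t+C$ a boundary of $P$ measure zero. Weak convergence implies convergence of the probabilities of such sets, which is a). □
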